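# Robust Domain Adaptation with an Unknown Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-shift assumption bounds the change of label frequencies in each region of a partition, and the algorithms that use it receive the partition as input. We ask what can be done efficiently when only the diameter $\rho$ of the regions is known. Suppose that a hyperplane with unit margin errs on at most an $\eta$ fraction of every region. Given the partition, and for $\rho\le1/2$, loss $\eta+\epsilon$ is attainable in polynomial time. We attain it without the partition, in time polynomial for every fixed ratio $\rho/\epsilon$. We also show that, for $\eta$ bounded away from zero, statistical query algorithms have polynomial complexity only when this ratio is bounded.

## Introduction

A classifier is often trained on one distribution (the source) and tested on another (the target). Any guarantee in this setting rests on prior knowledge that relates the two. The λ-shift of (Mansour and Schain 2014) expresses such knowledge locally: the input space is divided into regions, and the label frequencies in each region may change by a bounded amount. The regions come from algorithmic robustness (Xu and Mannor 2010). For SVM they are sets of small diameter.

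Both the bound and the algorithms of (Mansour and Schain 2014) are computed from the partition. However, a partition of small diameter is far from unique, and it has exponentially many regions. One may well believe that labels are reliable on average at some scale without being able to name the regions over which to average. In this paper we ask whether the learner has to be told the partition.

We consider a source that is an $\eta$-shift of a distribution separable with a margin. Statistically, the partition is not needed. Computationally it is very useful: moving every example to a representative of its region turns the shift into *Massart noise*, in which each individual point is mislabeled with probability at most $\eta$. Loss $\eta+\epsilon$ is then attainable in polynomial time (Diakonikolas, Gouleakis, and Tzamos 2019; Chen et al. 2020; Chandrasekaran et al. 2024; Diakonikolas and Zarifis 2024).

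Without the partition those results do not apply, since the wrong labels may be a deterministic function of the input. The same is true of the adversarially robust learner of (Montasser et al. 2020), which assumes uniform noise. Agnostic learners do apply, but their running time is exponential in the inverse margin (Shalev-Shwartz, Shamir, and Sridharan 2011). The lower bounds for Massart noise (Diakonikolas and Kane 2022; Nasser and Tiegel 2022) concern loss below $\eta$, so they do not settle the question either.

We show that the answer is governed by $\kappa\approx\rho/\epsilon$, where $\rho$ is the diameter of the regions in units of the margin.

- Theorem 1 gives an algorithm whose running time is a polynomial of degree $\kappa^{O(\kappa)}$. It works for every marginal distribution, even when the regions are wider than the margin.
- Theorem 2 shows that the exponent of every statistical query algorithm tends to infinity with $\kappa$, at every fixed noise rate. When $\eta=1/2-2\epsilon$ the exponent is $\Omega(\kappa)$.
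- Theorem 3 shows that degree $\kappa^{\Omega(\kappa)}$ is necessary for polynomial kernel SVM, and for any method that sees only moments.

The first two results locate the boundary of polynomial complexity. They do not determine the best exponent for general statistical query algorithms, which remains between $\Omega(\kappa)$ and $\kappa^{O(\kappa)}$.

Like the Massart learners of (Chen et al. 2020; Chandrasekaran et al. 2024), our algorithm runs online gradient descent on a convex loss that is reweighted according to the current hypothesis. The main difficulty is that a reweighting preserves our assumption only if it is nearly constant on the unknown regions. We therefore replace $w\cdot x$ by a polynomial in $w\cdot x$ that changes sign at the origin while its magnitude varies very slowly elsewhere. A sum-of-squares relaxation (Lasserre 2001) passes this property on to every iterate.

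The degree of such a polynomial is related to Gorin's problem. A polynomial $g$ of degree $k$ with $|g'/g|\le1$ on the real line can have a zero at distance of order $\ln\ln k/\ln k$ from the line, and no closer (Danchenko 1995). Lemma 1 and Theorem 3 are analogues of the two halves of that theorem, and we prove them directly.

## Model and Preliminaries

Let $X\subset\mathbb R^d$ be the ball of radius $R\ge2$ and let $Y=\{-1,1\}$. A hypothesis is a function $h:X\to[-1,1]$, which predicts $1$ with probability $(1+h(x))/2$. Its loss is $l(h,(x,y))\triangleq(1-yh(x))/2$, and its expected loss under $D$ is $\mathcal L_D(h)$. The *width* of a finite partition $\{X_i\}$ of $X$ is the largest diameter of a region. If the width is $\rho$, the hinge loss of every $\|w\|\le1$ varies by at most $\rho$ on each $X_i\times\{y\}$.

### λ-shift

**Definition 1.** *(Mansour and Schain 2014) $P$ is a λ-shift of $Q$ w.r.t. $\{X_i\}$ if $P(y\mid X_i)\ge(1-\lambda)Q(y\mid X_i)$ for every region and label.*

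The original definition also has upper bounds, which follow from these lower bounds.

**Definition 2.** *For $\eta<1/2$, $Q$ is an $(\eta,\rho)$-source if there are a vector $w^*$ with $\|w^*\|\le1$ and a partition of width at most $\rho$ such that, in every region of positive mass,*
$$Q(y\,w^*\cdot x<1\mid X_i)\le\eta .$$

Suppose that $\rho<2$ and that $|w^*\cdot x|\ge1$ on the support. Then Definition 2 says exactly that $Q$ is an $\eta$-shift of its relabeling by $\operatorname{sign}(w^*\cdot x)$. All the sources in our lower bounds are of this kind.

To adapt to a target we control the robust loss
$$\mathcal L^r_Q(h)\triangleq E_{(x,y)\sim Q}\sup_{x'\in X,\ \|x'-x\|\le r}l(h,(x',y)).$$
Let $P$ be a λ-shift of $Q$ w.r.t. any partition of width at most $r$, with $P(X_i)\le W Q(X_i)$ for all $i$. The supports of $P$ and $Q$ may be disjoint. The target loss in $X_i$ is at most $\lambda+(1-\lambda)\sum_yQ(y\mid X_i)\sup_{x\in X_i}l(h,(x,y))$. Summing over the regions gives a population form of the bound of (Mansour and Schain 2014):
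$$\mathcal L_P(h)\le\lambda+(1-\lambda)W\mathcal L_Q^r(h).\tag{1}$$

### The Role of the Partition

Let $\rho\le1/2$. Minimizing the empirical frequency of $y\,w\cdot x<1$ over $\|w\|\le1$ gives $\mathcal L^\rho_Q\le\eta+\epsilon$ from $O(d/\epsilon^2)$ examples, by the VC bound. This uses no partition, but it is not efficient.

Now suppose that we can map each $x\in X_i$ to a fixed point $c_i\in X_i$. The examples of $X_i$ with $y\,w^*\cdot x\ge1$ share one label $y_i$, and $y_i\,w^*\cdot c_i\ge1/2$. The mapped examples therefore have margin $1/2$ and Massart noise at most $\eta$. For such examples, the algorithm of (Chandrasekaran et al. 2024) attains loss $\eta+\epsilon$ in time $\mathrm{poly}(d,R,1/\epsilon)$. The resulting hypothesis is constant on each region. This is the benchmark that we try to match.

A *statistical query* (SQ) algorithm (Kearns 1998) accesses $Q$ by submitting functions $\phi:X\times Y\to[-1,1]$. It receives $E_Q\phi$ up to an additive error, called the tolerance.

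## Slowly Varying Polynomials

We construct a slowly varying weight $A$ and a polynomial $G$ that is close to $A\cdot\operatorname{sign}$ on a long interval. A third polynomial $p$ takes over beyond that interval, which makes the degree independent of $R$.

**Lemma 1.** *For every $a\in(0,1/2]$ there are $\zeta\in(0,1/2]$, an even polynomial $A$, and odd polynomials $G,p$, of degree at most $k=(1/a)^{O(1/a)}$ and with coefficients of size at most $2^{O(k)}$, such that on $\mathbb R$:*

1. *$A\ge1$, $|A'|\le aA$, and $|p'|\le aA$.*
2. *$|G'|\le2aA+(a/\zeta)(A\pm G)$ for both signs.*
3. *$G'\ge-2aA$.*
4. *$G(t)+p(t)\ge(1-\zeta)(A(t)+|p(t)|)$ for $t\ge1/2$.*

*Proof.* Let $D$ be the least positive integer for which
$$\omega\triangleq(D+1)(1-10^{-4})^D\le\zeta\triangleq\frac{a^2}{D(D+1)} .$$
Then $D=O(\ln(1/a))$. Let $\alpha$ be the largest power of two with $\pi\alpha(2D+1)\le a$, and let $n=\lceil e^{1/\alpha}\rceil$. Let $\ell$ be the least positive integer with $2^\ell\ge T/\zeta$, where $T\triangleq(1+2(2D+1)(n+\ell))/a$. Define
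$$J=\{1,\dots,n\}\cup\{2,4,\dots,2^\ell\},\qquad B(t)=\prod_{j\in J}\left(1+\alpha^2t^2/j^2\right).$$
We have $|tB'/B|\le2|J|$, and
$$|B'/B|\le\int_0^\infty\frac{2\alpha^2|t|}{u^2+\alpha^2t^2}\,du\le\pi\alpha .\tag{2}$$

*A rough sign function.* For each $i=0,\dots,\ell$ choose $J_i\subset J$ with
$$b_i\triangleq\sum_{j\in J_i}\alpha/j\in(2^{-i-1},2^{-i}].$$
If $2^{-i}\le\alpha$, take $J_i=\{\alpha2^i\}$. Otherwise take the longest initial segment of the integers whose sum is at most $2^{-i}$. It ends before $n$, because $\alpha\sum_{j\le n}1/j>1$, and the first omitted term is at most $\alpha/2<2^{-i-1}$. Let
$$\theta_i(t)=\sum_{j\in J_i}\arctan\frac{\alpha t}{j},\qquad s_i(t)=\frac{\sin^2\theta_i(t)}{b_it},\qquad q=\frac16\sum_{i=0}^\ell s_i .$$
For $\Pi_i(t)=\prod_{j\in J_i}(1+\sqrt{-1}\,\alpha t/j)$ we have $\sin^2\theta_i=(\operatorname{Im}\Pi_i)^2/|\Pi_i|^2$. The denominator divides $B$ and the numerator vanishes at $0$. Hence $Bq$ is an odd polynomial of degree less than $\deg B$. Also $q\ge0$ for $t\ge0$.

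From $|\theta_i|\le b_i|t|$ and $0<\theta_i'\le b_i$ we get
$$|s_i|\le\min\{b_i|t|,1/(b_i|t|)\},\qquad |s_i'|\le\min\{3b_i,2/|t|\}.$$
Summing geometric series gives
$$|q|\le1,\qquad|q'|\le\min\{1,(\ell+1)/|t|\}.\tag{3}$$
For $0<t\le1/2$ we have $\theta_i'\ge4b_i/5$ and $\cos\theta_i\ge7/8$, so
$$s_i'=\frac{\sin\theta_i\,(2t\theta_i'\cos\theta_i-\sin\theta_i)}{b_it^2}\ge0 .$$
Thus $q'\ge0$ on $[-1/2,1/2]$. For $1/2\le t\le2^\ell$ some $i$ satisfies $1/4<b_it\le1$. For that $i$ we have $\pi b_it/4\le\theta_i\le1$, so $\sin\theta_i\ge b_it/2$ and $s_i\ge1/16$. Thus $q\ge10^{-2}$ on $[1/2,2^\ell]$.

*Amplification.* Let $\Phi(u)=c\int_0^u(1-v^2)^Ddv$, where $c\le D+1$ is chosen so that $\Phi(1)=1$. On $[10^{-2},1]$ both $\Phi'$ and $1-\Phi$ are at most $\omega$. On $[-1,1]$ we have $\Phi'\ge0$ and $|\Phi''|\le2a^2/\zeta$, and $\Phi'(\pm1)=0$. Integrating $\Phi'$ from $u$ to either endpoint gives $1\pm\Phi\ge\zeta\Phi'^2/(4a^2)$, and therefore
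$$\Phi'\le a+(a/\zeta)(1\pm\Phi).\tag{4}$$

Set $A=B^{2D+1}$, $G=A\,\Phi(q)$ and $p=At/T$. These are polynomials of degree at most $2(2D+1)(n+\ell)+1=(1/a)^{O(1/a)}$. Property 1 follows from (2) and the choice of $T$. All three polynomials are then bounded by $2$ on $[-1,1]$, which bounds their coefficients.

Since $G'=A'\Phi(q)+A\Phi'(q)q'$, property 2 follows from (3) and (4). For property 3, the product $\Phi'(q)q'$ is nonnegative when $|t|\le1/2$. It is at least $-\omega\ge-a$ when $1/2\le|t|\le2^\ell$, and at least $-(D+1)(\ell+1)2^{-\ell}\ge-a$ beyond that.

Finally, $G,p\ge0$ for $t\ge0$. We have $G\ge(1-\zeta)A$ on $[1/2,2^\ell]$, and $p\ge A/\zeta$ for $t\ge2^\ell$. Each of these implies property 4. □

## Adaptation without the Partition

### A Relaxation of the Hyperplanes

Let $\mathcal K$ be the convex set of linear functionals $\tilde E$ on polynomials in $w\in\mathbb R^d$ of degree at most $2k+2$ that satisfy
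$$\tilde E[1]=1,\qquad\tilde E[s^2]\ge0\ \ (\deg s\le k+1),\qquad\tilde E[s^2(1-\|w\|^2)]\ge0\ \ (\deg s\le k).$$
It contains the evaluation at every $\|w\|\le1$. We identify $\tilde E$ with the vector of tensors $\tilde E[w^{\otimes j}]$. The constraints give $\tilde E\|w\|^{2j}\le1$ for $j\le k+1$. By Cauchy–Schwarz each tensor then has Euclidean norm at most $1$, so $\mathcal K$ has diameter $O(\sqrt k)$.

For $z=(x,\tau)\in\mathbb R^d\times\mathbb R$ write $|z|=\|x\|+|\tau|$ and $t_z=w\cdot x+\tau$.

**Lemma 2.** *Let $\tilde E\in\mathcal K$, let $\Delta=w\cdot v+c$, and let $f,g$ be univariate polynomials of degree at most $k$.*

*(a) If $f\ge0$ on $\mathbb R$ and $\|v\|\le c$, then $\tilde E[f(t_z)\Delta]\ge0$.*

*(b) If $|g|\le f$ on $\mathbb R$, then $|\tilde E[g(t_z)\Delta]|\le(\|v\|+|c|)\,\tilde E[f(t_z)]$.*

*Proof.* A nonnegative univariate polynomial is a sum of squares, and
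$$2c\Delta=\|cw+v\|^2+c^2(1-\|w\|^2)+(c^2-\|v\|^2).$$
This proves (a), the case $c=0$ being trivial. For (b), let $b=\|v\|+|c|$ and apply (a) to both terms of
$$2(bf-g\Delta)=(f-g)(b+\Delta)+(f+g)(b-\Delta).$$
Then replace $g$ by $-g$. □

Each $\tilde E\in\mathcal K$ defines a score $F$, a weight $M$ and a prediction $h$:
$$F(z)=\tilde E[(G+p)(t_z)],\qquad N(z)=\tilde E[A(t_z)]+|\tilde E[p(t_z)]|,$$
$$M=\max\{|F|,(1-\zeta)N\},\qquad h=F/M .$$
Note that $1\le N\le2M$ and $|h|\le1$. For fixed $z$, the score is linear in $\tilde E$ and the weight is convex in $\tilde E$. The next lemma shows that the weight is nearly constant on every set of small diameter. In particular this holds on the unknown regions.

**Lemma 3.** *For every $\tilde E\in\mathcal K$:*

*(a) $|\ln M(z)-\ln M(z')|\le8a|z-z'|$.*

*(b) If $y\in Y$ and $\|x'-x\|\le r$, then $y\,h(x',0)\ge y\,h(x,-yr)-28ar$.*

*Proof.* We omit the argument $t_z$, and denote by a dot the derivative along a segment, which exists almost everywhere.

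(a) Move at unit speed. Property 1 and Lemma 2(b) give $|\dot N|\le2aN\le4aM$. It remains to bound $\dot F$ where $|F|\ge(1-\zeta)N$. If $F\ge(1-\zeta)N$, then
$$\tilde E[A-G]=\tilde E[A]+\tilde E[p]-F\le N-F\le\zeta N .$$
If $F\le-(1-\zeta)N$, then likewise $\tilde E[A+G]\le\zeta N$. By properties 1 and 2, $|G'+p'|\le3aA+(a/\zeta)(A\pm G)$. In both cases Lemma 2(b) gives $|\dot F|\le4aN\le8aM$. Hence $|\dot M|\le8aM$.

(b) Move from $(x,-yr)$ to $(x',0)$ in unit time, and let $v=x'-x$. Then
$$y\dot F=\tilde E[(G'+p')(r+y\,w\cdot v)].$$
Properties 1 and 3 give $G'+p'+3aA\ge0$. By Lemma 2,
$$y\dot F\ge-3a\,\tilde E[A\,(r+y\,w\cdot v)]\ge-6arN\ge-12arM .$$
The speed is at most $2r$, so $|\dot M|\le16arM$ by (a). Therefore $y\dot h=y\dot F/M-yh\dot M/M\ge-28ar$. □

### The Algorithm

Given $\eta,\rho,\epsilon$, we may assume $\eta+\epsilon\le1/2$, since otherwise $h\equiv0$ has loss at most $\eta+\epsilon$. Set
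$$\kappa=2+\lceil\rho/\epsilon\rceil,\qquad a=\frac1{200\kappa},\qquad r=\min\{\rho,1/2\},\qquad\beta=1-2\eta-\epsilon/2 .$$
Start from any $\tilde E_1\in\mathcal K$, and write $M_j,h_j$ for the weight and prediction of $\tilde E_j$. In round $j=1,\dots,m$, draw $(x_j,y_j)\sim Q$, set $z_j=(x_j,-y_jr)$, and define the convex function
$$f_j(\tilde E)=\frac{\beta M_{\tilde E}(z_j)-y_jF_{\tilde E}(z_j)}{M_j(z_j)} .$$
Obtain $\tilde E_{j+1}$ by a subgradient step on $f_j$ followed by projection onto $\mathcal K$. Return $\bar h(x)=\frac1m\sum_jh_j(x,0)$.

**Theorem 1.** *Let $Q$ be an $(\eta,\rho)$-source, for any $\rho>0$, and let $k=\kappa^{O(\kappa)}$ be the degree in Lemma 1. With $m=R^{O(k)}\epsilon^{-2}\ln(2/\delta)$ examples and time $(dR)^{O(k)}\mathrm{poly}(1/\epsilon,\ln(2/\delta))$, the algorithm returns, with probability at least $1-\delta$, a hypothesis with*
$$\mathcal L_Q(\bar h)\le\mathcal L^r_Q(\bar h)\le\eta+\epsilon .$$

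*Proof.* Let $\tilde E^*$ be the evaluation at $w^*$, with associated $F^*,N^*,M^*$. Let $E_j$ denote expectation over the $j$th example given the earlier ones. We first show that $E_jf_j(\tilde E^*)\le0$.

If $y\,w^*\cdot x\ge1$, then $y(w^*\cdot x-yr)\ge1/2$. At $z=(x,-yr)$, property 4 and parity then give $yF^*\ge(1-\zeta)N^*$, so $yF^*=M^*$. For every other example $yF^*\ge-M^*$. Hence
$$f_j(\tilde E^*)\le\frac{M^*(z_j)}{M_j(z_j)}\Big(\beta-1+2\cdot\mathbf 1[y_j\,w^*\cdot x_j<1]\Big).$$
Two examples from the same region have $|z-z'|\le3\rho$. By Lemma 3(a), the ratio $M^*/M_j$ varies over the region by a factor of at most $e^{48a\rho}\le e^{\epsilon/4}$. Let $\mu$ be its infimum there. The conditional expectation of the right side given the region is at most
$$\mu\,(\beta-1+2\eta e^{\epsilon/4})\le0 .$$
This is the only place where the partition is used.

Each $f_j$ is $R^{O(k)}$-Lipschitz, by the coefficient bound and $M_j\ge1/2$. Online gradient descent on $L$-Lipschitz convex functions over a set of diameter $D_0$, with step size $D_0/(L\sqrt m)$, has regret $O(LD_0\sqrt m)$ (Zinkevich 2003). Thus
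$$\sum_j\big(f_j(\tilde E_j)-f_j(\tilde E^*)\big)\le R^{O(k)}\sqrt m .$$
Each summand is bounded by $R^{O(k)}$ in absolute value. By Azuma's inequality and the choice of $m$, with probability at least $1-\delta$,
$$\frac1m\sum_jE_jf_j(\tilde E_j)\le\frac1m\sum_jE_jf_j(\tilde E^*)+\frac\epsilon2\le\frac\epsilon2 .$$
Since $f_j(\tilde E_j)=\beta-y_jh_j(z_j)$, this says that
$$\frac1m\sum_jE_Q[y\,h_j(x,-yr)]\ge1-2\eta-\epsilon .$$
Lemma 3(b) now gives $\mathcal L^r_Q(\bar h)\le\eta+\epsilon/2+14ar\le\eta+\epsilon$.

Each projection is a semidefinite program of size $(2d)^{O(k)}$, for which the moments of the uniform distribution on the unit ball are strictly feasible. The ellipsoid method finds a point of $\mathcal K$ within $1/m^2$ of the projection in polynomial time, and this accuracy preserves the regret bound. □

For $\rho\le1/2$, (1) and Theorem 1 give
$$\mathcal L_P(\bar h)\le\lambda+(1-\lambda)W(\eta+\epsilon).$$
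This holds simultaneously for all $\lambda$, all partitions of width $\rho$, and all targets as in (1). Note also that the algorithm has an SQ version, which estimates the expected subgradient coordinate by coordinate. Its number of queries and its inverse tolerance are $(dR)^{O(k)}\mathrm{poly}(1/\epsilon)$.

## Lower Bounds using Quadrature

We now show that the exponent must grow with $\rho/\epsilon$. The bound holds already for the target $P=Q$, so unlabeled target data does not help.

**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Let $0<\epsilon\le\rho\le1/2$ and $0<\eta\le1/2-2\epsilon$. Let $n\ge32$ be an even integer that satisfies*
$$\text{(a)}\quad n^{Cn}\le\eta\rho/\epsilon\qquad\text{or}\qquad\text{(b)}\quad64\,n\ln\frac{1-\eta}{\eta}\le\rho .$$
*Let $d\ge C/\epsilon^4$ and $R=d$. Suppose that an SQ algorithm attains $\mathcal L_Q(h)\le\eta+\epsilon$ with probability at least $1/2$ on every $(\eta,\rho)$-source in $\mathbb R^{d+1}$. Then it makes more than $d^n$ queries or uses a tolerance below $d^{-n/16}$.*

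For $\eta=1/2-2\epsilon$ and large $\rho/\epsilon$, condition (b) allows $n=\Omega(\rho/\epsilon)$.

We follow the hidden direction method of (Diakonikolas, Kane, and Stewart 2017), with the correlation argument of (Feldman et al. 2017). Different quadrature rules for the two labels were used by (Bubeck et al. 2019) to keep the classes apart. Here their atoms must instead lie close together, with prescribed ratios of mass.

**Lemma 4.** *Under the conditions of Theorem 2 there are a threshold $|\theta|\le5\sqrt n$ and a finitely supported distribution of $(t,y)$ on $[-5\sqrt n,5\sqrt n]\times Y$ such that:*

1. *Each label has probability at least $\eta+2\epsilon$. Given either label, $t$ has the first $n$ moments of $N(0,1)$.*
2. *$|t-\theta|\ge1/\sqrt n$ on the support.*
3. *The values of $t$ form groups of diameter at most $\rho/(8\sqrt n)$, at mutual distance at least $1/\sqrt n$. In each group, $y\ne\operatorname{sign}(t-\theta)$ has conditional probability at most $\eta$.*

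*Proof.* Let $H_j$ be the orthonormal Hermite polynomials for $N(0,1)$, and let $K=\sum_{j<n}H_j^2$. We use two classical facts (Akhiezer 1965; Szegő 1975).

- For real $c$, the zeros $t_1(c)<\dots<t_n(c)$ of $H_n-cH_{n-1}$ are real and simple, with $|t_i(c)|\le(2+|c|)\sqrt n$. The masses $1/K(t_i(c))$ at these zeros reproduce the Gaussian moments up to degree $2n-2$.
- The zeros $t_i=t_i(0)$ are at least $\pi/\sqrt{n+1/2}\ge3/\sqrt n$ apart. Since $n$ is even, symmetry gives $|t_i|\ge3/(2\sqrt n)$.

*Case (a).* Let $p_i=1/K(t_i)$, $t_0=t_1-3$, $\theta=t_1-2$, and $\nu=2\epsilon/(1-\eta-2\epsilon)\le4\epsilon$. Assign masses proportional to
$$(1-\eta)p_i\ \text{ at }(t_i,1),\qquad\eta p_i\ \text{ at }(t_i+u_i,-1),\qquad\nu\ \text{ at }(t_0,-1).$$
The label $-1$ has probability $(\eta+\nu)/(1+\nu)=\eta+2\epsilon$. The groups are $\{t_0\}$ and the pairs $\{t_i,t_i+u_i\}$. It remains to find $\|u\|_\infty\le\rho/(8\sqrt n)$ such that, for all $f$ of degree at most $n$,
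$$\sum_jp_j\big(f(t_j+u_j)-f(t_j)\big)=\frac\nu\eta\Big(\sum_jp_jf(t_j)-f(t_0)\Big).$$
Constants satisfy this equation. It therefore suffices to consider the polynomials $f_1,\dots,f_n$ of degree $n$ with $f_i(t_0)=0$ and $f_i'(t_j)=\mathbf 1[i=j]$. For $f_i$ the left side is $p_iu_i+e_i(u)$, where $|e_i(u)|\le\|u\|_\infty^2\sup|f_i''|$ whenever $\|u\|_\infty\le1$. Suprema are over $[-5\sqrt n,5\sqrt n]$. We thus need a fixed point of
$$u_i\mapsto\frac1{p_i}\Big(\frac\nu\eta\sum_jp_jf_i(t_j)-e_i(u)\Big).$$
By the spacing of the nodes and $K(t_i)\le n^{O(n)}$, both $\sup|f_i|/p_i$ and $\sup|f_i''|/p_i$ are at most some $\Gamma=n^{O(n)}$. Let $u_0=8\Gamma\epsilon/\eta$. For large $C$, condition (a) gives $\Gamma u_0\le1/2$ and $u_0\le\rho/(8\sqrt n)$. The map then sends $[-u_0,u_0]^n$ into itself, and Brouwer's theorem gives a fixed point.

*Case (b).* Let $\theta=0$ and $c_0=\rho/32$. Take $y$ uniform, and draw $t$ from the quadrature rule with $c=-yc_0$. The groups are $\{t_i(-c_0),t_i(c_0)\}$. The Christoffel–Darboux formula and Hermite's equation give
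$$K=\sqrt n\,(H_n'H_{n-1}-H_nH_{n-1}'),\qquad K'=tK-\sqrt n\,H_nH_{n-1}.$$
We also have $H_n'=\sqrt nH_{n-1}$ and $H_{n-1}'=tH_{n-1}-\sqrt nH_n$. At $t=t_i(c)$ with $|c|\le c_0$, put $V=1-ct/\sqrt n+c^2\in[1/2,2]$. Since $c=H_n/H_{n-1}$ there, we obtain
$$\frac{dt}{dc}=\frac1{\sqrt n\,V},\qquad\frac{K'}K=t-\frac c{\sqrt n\,V}.$$
The first identity gives $|t_i(c)-t_i|\le\rho/(16\sqrt n)$. This proves the claims about diameters, distances and the gap around $\theta$. It also gives $t_i(c_0)-t_i(-c_0)\ge c_0/\sqrt n$.

By the second identity, $\operatorname{sign}(t)K'/K\ge1/(2\sqrt n)$ between these two nodes. So in each group the label $\operatorname{sign}(t)$ outweighs the other label by a factor of at least $e^{c_0/(2n)}\ge(1-\eta)/\eta$. □

*Proof of Theorem 2.* The assumptions imply $n\le1/\epsilon\le d^{1/4}$. Let $\sigma=\rho/(32\sqrt{nd})$. Draw $(t,y)$ from Lemma 4 and an independent $g\sim N(0,I_d)$. For a unit vector $u\in\mathbb R^d$ define
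$$\xi=\sqrt{1-\sigma^2}\,t\,u+g-(1-\sigma)(g\cdot u)u,\qquad x=2\sqrt n\,\big(\xi,\,-\sqrt{1-\sigma^2}\,\theta\big).$$
Let $Q_u$ be the law of $(x,y)$ conditioned on $\|g\|\le2\sqrt d$. This event has probability at least $1-e^{-d/2}$.

We check that $Q_u$ is an $(\eta,\rho)$-source with $w^*=(u,1)/\sqrt2$. On its support, $\|x\|\le20n+4\sqrt{nd}\le R$ and $|\sigma g\cdot u|\le\rho/(16\sqrt n)$. Hence
$$w^*\cdot x=\sqrt{2n}\,\big(\sqrt{1-\sigma^2}\,(t-\theta)+\sigma g\cdot u\big)$$
has the sign of $t-\theta$ and absolute value at least $1$. The groups are mapped to disjoint intervals of length at most $\rho/2$ in the direction $u$. Take as regions the products of these intervals with cells of diameter $\rho/2$ in the orthogonal complement, and partition the rest of $X$ into arbitrary small sets. Since $g$ is independent of $(t,y)$, each region of positive mass has the label frequencies of its group.

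Let $Q_0$ be the law in which $\xi\sim N(0,I_d)$ is independent of $y$, with the same label probabilities. Extend queries and hypotheses by $0$ outside $X$. Under $Q_0$ every hypothesis has loss at least $\eta+2\epsilon$.

Before the conditioning, $Q_u$ has density $1+\psi_u$ w.r.t. $Q_0$. For each label, $\psi_u$ is a function of $u\cdot\xi$ whose Hermite coefficients vanish up to degree $n$. The density of $N(\mu,\sigma^2)$ w.r.t. $N(0,1)$ has second moment at most $e^{\mu^2}/\sigma$. Therefore, in $L^2(Q_0)$,
$$\|\psi_u\|^2\le\chi\triangleq e^{25n}/\sigma,\qquad|\langle\psi_u,\psi_{u'}\rangle|\le\chi\,|u\cdot u'|^{n+1}.$$
For large $C$ we have $8\chi\le d^{n/8}$.

Choosing unit vectors at random gives a set $U$ of size $e^{\Omega(\sqrt d)}$ with $|u\cdot u'|\le d^{-1/4}$ for distinct members. Let $\tau=d^{-n/16}$. For a query $\phi$, let $b$ be the number of $u\in U$ with $|\langle\phi,\psi_u\rangle|>\tau/2$. Cauchy–Schwarz, applied to the signed sum of these $\psi_u$, gives
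$$b^2\tau^2/4\le b\chi+b^2\chi d^{-n/4}\le b\chi+b^2\tau^2/8 .$$
Hence $b\le8\chi/\tau^2\le d^{n/4}$. The conditioning changes an expectation by at most $2e^{-d/2}\le\tau/2$. So $E_{Q_0}\phi$ is a valid answer for all but $d^{n/4}$ of the sources $Q_u$.

Let the oracle give this answer whenever it is valid. Consider an algorithm that makes at most $d^n$ queries of tolerance at least $\tau$. Fix its random bits, run it with the answers of $Q_0$, and treat the loss of its output $h$ as one more query. For all but $(d^n+1)d^{n/4}<|U|/2$ vectors $u$, the run on $Q_u$ is identical and
$$\mathcal L_{Q_u}(h)\ge\eta+2\epsilon-\tau>\eta+\epsilon .$$
Averaging over the random bits, some $Q_u$ has success probability below $1/2$. □

**Corollary 1.** *Fix $\eta_0>0$ and any set of triples $(\eta,\rho,\epsilon)$ with $\eta_0\le\eta\le1/2-2\epsilon$ and $\rho\le1/2$. Loss $\eta+\epsilon$ is attainable on all the corresponding sources, by an SQ algorithm with $\mathrm{poly}(d,R,1/\epsilon)$ queries and inverse tolerance, if and only if $\rho/\epsilon$ is bounded on the set.*

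*Proof.* If the ratio is bounded, use the SQ version of Theorem 1. Otherwise condition (a) of Theorem 2 holds for arbitrarily large $n$. □

## Optimality of the Degree

The degree in Theorem 1 is exponential in $\rho/\epsilon$. We show that moments of substantially lower degree may carry no information about the labels, even in one dimension.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following holds. Let $\rho\le1/2$ and $0<a\triangleq\rho^{-1}\ln\frac{1-\eta}\eta\le c$. For some $R$ there is an $(\eta,\rho)$-source on $[-R,R]$ with $E_Q[y\,g(x)]=0$ for every polynomial $g$ of degree at most $(1/a)^{c/a}$.*

*Proof.* Let $k=\lfloor(1/a)^{c/a}\rfloor$. Call $(t,t')$ a *pair* if $t,t'$ have the same sign, $|t|,|t'|>1$, and $|t-t'|<\rho$. A pair represents a region with mass $1-\eta$ at $(t,\operatorname{sign}t)$ and mass $\eta$ at $(t',-\operatorname{sign}t)$. Its vector of label moments is
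$$v(t,t')=\operatorname{sign}(t)\,\big((1-\eta)t^j-\eta\,t'^j\big)_{j=0}^k .$$
Suppose that $0$ is interior to the convex hull of these vectors. Then it is interior to the hull of finitely many of them, and it remains so after a small perturbation that makes all their points distinct. The corresponding mixture is the required source, with $w^*=1$.

Otherwise a supporting hyperplane gives a nonzero polynomial $g$ of degree at most $k$ with
$$\operatorname{sign}(t)\big((1-\eta)g(t)-\eta g(t')\big)\ge0\tag{5}$$
for all pairs and their limits. Taking $t'=t$ shows that $t\,g(t)\ge0$ for $|t|\ge1$. We may therefore replace $g$ by the nonzero odd polynomial $g(t)-g(-t)$, which also satisfies (5).

If $g(1)=0$, then (5) makes $g$ vanish on $[1,1+\rho]$. So we may normalize $g(1)=1$. Applying (5) in steps of length at most $\rho$ gives
$$|\ln g(t)|\le at\qquad(t\ge1).\tag{6}$$
In particular $|g-1|\le4a\le1$ on $[1,2]$. The extremal property of Chebyshev polynomials then gives
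$$|g(t)|\le2(4t)^k\qquad(t\ge2).\tag{7}$$

Let $S=\max_{|z|=3}\ln|g(z)|\ge0$, over complex $z$. Off the real line, $\ln|g|$ is at most the Poisson integral of its real values. For $|z|=3$, the Poisson kernel gives mass at most $1/2$ to $[-1,1]$, where $\ln|g|\le S$. The kernel is at most $4/t^2$ for $|t|\ge6$. Using (6) for $1\le|t|\le k^2$ and (7) beyond, we get
$$S\le S/2+O(1+a\ln k).$$

Finally, apply the two-constants theorem to $g-1$ in the disc $|z|<3$ slit along $[1,2]$. Let $\omega_0>0$ be the harmonic measure of the slit at $0$, an absolute constant. Then
$$1=|g(0)-1|\le(4a)^{\omega_0}\cdot2e^S .$$
Hence $\omega_0\ln(1/(4a))\le O(1+a\ln k)\le O(1+c\ln(1/a))$. For small enough $c$ this contradicts $a\le c$. □

For $\eta=1/2-2\epsilon$ we have $1/a=\Theta(\rho/\epsilon)$, so the degree in Theorem 3 is $\kappa^{\Omega(\kappa)}$. By Jensen's inequality, on this source the zero function minimizes every convex margin loss among polynomials of that degree. This applies in particular to SVM with a polynomial kernel. Moreover, flipping all labels gives another $(\eta,\rho)$-source with the same moments up to that degree, and no hypothesis has loss below $1/2$ on both.

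Note that the polynomial $G+p$ of Lemma 1 satisfies (6) with $8a$ in place of $a$, after normalization, by property 4 and Lemma 3(a). The proof therefore also shows that the degree in Lemma 1 is optimal up to the constant in the exponent.
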